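\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath,times}
\usepackage[authoryear]{natbib}
\newcommand{\calD}{{\cal D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cvg}{\mathrm{cvg}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Conformal Kriging covers the realized map for every field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spatial analysis rests on one sample and produces one map. Conformal prediction is valid on average over samples, but when the data are reused for fitting and calibration, that average can conceal samples for which almost the whole map is missed. We show that this does not happen for Kriging. With independently sampled locations and a Poisson or slightly randomized sample size, the unmodified conformal Kriging intervals asymptotically cover at least the nominal fraction of the realized map, uniformly over all fields. If the parameters are estimated from the same data by an arbitrary rule of limited precision, the same holds after stretching the intervals by a factor tending to one. The only condition concerns the working covariance: its partial correlations must be small on average. This is true with any nugget, for Mat\'ern models without one, and at most sample sizes for every continuous spectral density in the plane. The condition is also necessary and sufficient for Kriging cross-validation to be consistent for every field, and for conformal Kriging to be efficient when the Gaussian model is true.
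\end{abstract}

\section{Introduction}\label{s:intro}

The user of a spatial prediction wants to know how much of the map lies inside the reported intervals. Kriging answers this question under a Gaussian model that is seldom believed. \citet{mao} removed the model by feeding standardized Kriging residuals into the conformal algorithm \citep{vgs}. When the locations are sampled at random, their {\em global spatial conformal prediction} (GSCP) method has the nominal coverage for every field. The guarantee, however, is an average over all the samples that might have been drawn. Moreover, the version they recommend plugs in parameters estimated from the same data, which breaks the symmetry behind even that guarantee \citep[see also][]{pion}. Later spatial methods likewise average over the design \citep{luo}, or assume stationarity and mixing \citep{jiang} or a nearly correct covariance \citep{sen}.

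The gap between the average and the sample in hand can be extreme. \citet{bian} construct full conformal predictors whose coverage, given the data, is nearly zero with probability close to the significance level. Sample splitting closes the gap \citep{vovk12}, at the cost of withholding observations from the predictor. For methods that reuse the data, the available results assume that the predictor is stable under the unknown distribution, and then either enlarge the interval or assume regularity of the errors \citep{steinberger,liang}; others assume a linear model \citep{gibbs}. Such assumptions are awkward in a model-free spatial analysis. Kriging may interpolate its data, and its errors may shrink at an unknown rate, differ by many orders of magnitude across the map, or be nearly tied.

We show that no assumption on the field is needed. Everything is governed by the mean squared partial correlation of the working model, a number computed from the locations without looking at the responses. When it is small, GSCP covers the realized map with no enlargement at all; see Theorem~\ref{t:exact}. To our knowledge this is the first such guarantee for conformal kernel regression that holds for all response distributions. Theorem~\ref{t:plugin} allows parameters to be estimated arbitrarily, and shows that leave-one-out residuals reproduce the distribution of errors over the map on a relative scale. Proposition~\ref{p:size} shows that the partial correlations are small for essentially all covariances in use.

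The same number decides whether conformalization has a cost when the Gaussian model is true. \citet{bv} proved that it has none, to first order, for ridge regression in fixed dimension, and \citet{bn} gave numerical evidence for kernels. \citet{mao} treat a split method with a nugget under an assumed estimation rate, and \citet{sen} treat a whitened split method. Theorems~\ref{t:eff} and~\ref{t:iff} answer the question for full conformal prediction and every covariance.

Section~\ref{s:back} fixes notation. Validity is treated in Section~\ref{s:valid} and efficiency in Section~\ref{s:eff}, and Section~\ref{s:disc} discusses what remains open. All proofs are in the Supplementary Materials.

\section{Background}\label{s:back}

\subsection{Kriging residuals}

Let $Z_i=(S_i,Y_i)$ be independent draws from a distribution $P$ on $\calD\times\RR$, and let $\Pi$ be the law of $S_i$. Covariates are regarded as part of the location. If locations are drawn independently from $\Pi$ and we condition on the realized surface, the data have exactly this form, with or without measurement error. A statement about every $P$ is therefore a statement about every measurable field.

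A {\em working model} $\theta$ consists of a mean function, a covariance function $C$ and a nugget $\tau^2\ge0$. We require only that the matrix $K$ with entries $C(S_i,S_j)+\tau^2 1\{i=j\}$ be invertible almost surely at each sample size. For a finite index set $A$ and $i,j\notin A$, let $\hat\mu_{i|A}$, $\hat\sigma_{i|A}$ and $c_{ij|A}$ be the conditional mean, standard deviation and correlation, given the responses in $A$, under the Gaussian working model. Put $e_{i|A}=(Y_i-\hat\mu_{i|A})/\hat\sigma_{i|A}$. Writing $A\cup j$ for $A\cup\{j\}$, the usual updating formulas are
\begin{equation}\label{e:update}
e_{i|A\cup j}=\frac{e_{i|A}-c_{ij|A}\,e_{j|A}}{(1-c_{ij|A}^2)^{1/2}},\qquad
c_{ik|A\cup j}=\frac{c_{ik|A}-c_{ij|A}\,c_{jk|A}}{\{(1-c_{ij|A}^2)(1-c_{jk|A}^2)\}^{1/2}}.
\end{equation}
These are algebraic identities and hold whether or not the model is true.

The observed indices are $D=\{1,\dots,n\}$, and the leave-one-out residuals are $e_i=e_{i|D\setminus i}$. With $Q=K^{-1}$, define
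\[
R_{ij}=\frac{Q_{ij}}{(Q_{ii}Q_{jj})^{1/2}},\qquad
\hat\rho^2=\frac1{n^2}\sum_{i,j=1}^nR_{ij}^2,\qquad r_n=\E R_{12}^2 .
\]
For $i\ne j$, $-R_{ij}$ is the partial correlation $c_{ij|D\setminus\{i,j\}}$. Note that $\E\hat\rho^2=n^{-1}+(1-n^{-1})r_n$, and that $r_n$ depends only on $\Pi$ and the working covariance.

\subsection{Conformal Kriging and realized coverage}

Give the index $0$ to a target $z=(s,y)$, and abbreviate $\hat\mu_{0|D}$, $\hat\sigma_{0|D}$, $e_{0|D}$ and $c_{0i|D\setminus i}$ to $\hat\mu(s)$, $\hat\sigma(s)$, $e(z)$ and $c_i(s)$. GSCP uses the scores $\delta_i=|e_{i|(D\cup0)\setminus i}|$ and returns
\[
p(z)=\frac1{n+1}\sum_{i=0}^n1\{\delta_i\ge\delta_0\},\qquad \Gamma^\alpha(s)=\{y:p(s,y)>\alpha\}.
\]
By \eqref{e:update}, $\delta_i^2-\delta_0^2=e_i^2-e_{0|D\setminus i}^2$. Hence
\begin{equation}\label{e:compare}
\delta_i\ge\delta_0\iff|e_i|\ge|e_{0|D\setminus i}|\iff e(z)\in E_i(s),
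\end{equation}
where $E_i(s)$ is a closed interval containing zero whose two endpoints have absolute values $|e_i|\{(1+c_i(s))/(1-c_i(s))\}^{\pm1/2}$. In particular, $\Gamma^\alpha(s)$ is an interval containing $\hat\mu(s)$.

The {\em realized coverage} is the fraction of the map that is covered,
\[
\cvg(\alpha)=P\{(s,y):y\in\Gamma^\alpha(s)\}.
\]
It is a random variable, and Theorem~1 of \citet{mao} controls only its expectation. We also need the distribution of errors over the map and its leave-one-out estimate,
\[
F(t)=P\{z:|e(z)|\le t\},\qquad \widehat F(t)=\frac1n\sum_{i=1}^n1\{|e_i|\le t\}.
\]
Let $q_\beta=\inf\{t\ge0:\widehat F(t)\ge1-\beta\}$, with $q_\beta=\infty$ for $\beta\le0$.

\section{Coverage of the realized map}\label{s:valid}

\subsection{Theoretical validity with a fixed working model}

In this subsection the sample size $N$ is random and independent of the $Z_i$. Let $\epsilon_N$ be the total variation distance between the laws of $N$ and $N+1$. For a Poisson design with $n$ expected points, $\epsilon_N\le n^{-1/2}$. If $N$ is uniform on $k$ consecutive integers, which can always be arranged by discarding fewer than $k$ observations, then $\epsilon_N=1/k$. Set
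\[
\rho=\epsilon_N+(\E\, r_{N+2})^{1/2}.
\]
Someone who could see the entire map would use the plausibility $p^\star(z)=P\{z':|e(z')|\ge|e(z)|\}$. The conformal algorithm recovers it.

\begin{thm}\label{t:exact}
There are absolute constants $b,c_0>0$ such that, for every working model, every law of $N$ and every $P$,
\[
\E\int|p-p^\star|\,dP\le c_0\rho^{2b}
\qquad\text{and}\qquad
\E\sup_{0<\alpha<1}\{1-\alpha-\cvg(\alpha)\}_+\le c_0\rho^{b}.
\]
If $F$ is almost surely continuous, then $\E\sup_\alpha|\cvg(\alpha)-(1-\alpha)|\le c_0\rho^b$.
\end{thm}

The bound does not involve the responses. No moment, smoothness or noise condition is imposed, and the field may change with the sample size. The interval is exactly that of GSCP.

Small partial correlations do not make each residual stable on its own scale. By \eqref{e:update}, an observation with an enormous residual can overturn the small ones, and nearly tied scores can be reordered by the slightest perturbation. The first difficulty is met in Theorem~\ref{t:plugin} below. For the second, we show that the order of two scores behaves like a weighted majority vote of the observations with residuals of comparable size, so that one such observation is rarely decisive.

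\subsection{Theoretical validity with estimated parameters}

Now fix $n$, and let $\Theta$ be a finite set of working models specified before the data are seen. The quantities $\hat\rho$, $F$, $\widehat F$, $q_\beta$ and $\Gamma^\alpha$ all depend on $\theta\in\Theta$.

\begin{thm}\label{t:plugin}
There is an absolute constant $c_0$ with the following property. Let $\eta,\delta\in(0,1/2]$, $L=\log(|\Theta|/\delta)$ and $\gamma=c_0L^{3/2}\eta^{-3}\hat\rho$. For every $P$, with probability at least $1-\delta$, the following hold for all $\theta\in\Theta$ with $\gamma\le1$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{equation}\label{e:band}
\widehat F\bigl(t/(1+\gamma)\bigr)-\eta\le F(t)\le\widehat F\bigl((1+\gamma)t\bigr)+\eta.
\end{equation}
\item[(b)] For $s$ outside a set of $\Pi$-measure at most $\eta$, and for all $\alpha$, the interval $\Gamma^\alpha(s)$ contains $\hat\mu(s)\pm(1+\gamma)^{-1}q_{\alpha+\eta}\hat\sigma(s)$ and is contained in $\hat\mu(s)\pm(1+\gamma)q_{\alpha-\eta}\hat\sigma(s)$.
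\end{enumerate}
Consequently, stretching $\Gamma^\alpha(s)$ about $\hat\mu(s)$ by the factor $(1+\gamma)^2$ gives realized coverage at least $1-\alpha-3\eta$.
\end{thm}

Because the conclusion is simultaneous in $\theta$, the model may be selected by variogram fitting, likelihood, cross-validation or any other rule. A fixed number of regression and covariance parameters, each recorded to $O(\log n)$ digits, gives $\log|\Theta|=O(\log n)$. The quantity $\hat\rho$ is read off the precision matrix that Kriging has already computed.

The tolerance in \eqref{e:band} is relative, so the statement is informative at every quantile, however widely the errors vary over the map. Some tolerance is unavoidable there. If $Y\equiv1$ and the working model has mean zero, $C\equiv1$ and $\tau=1$, then $F$ and $\widehat F$ are point masses at slightly different places.

The proof holds out a small random subset and returns its points one at a time, largest residual first. At the moment of its return, a point's residual is within a factor near one of its leave-one-out value. The regions cut out along the way are statistically equivalent blocks in the sense of \citet{tukey} and \citet{fraser}, so their probabilities have a law free of $P$.

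\subsection{The size of the partial correlations}

Let $\Lambda_n=\E\log(K_{11}Q_{11})$, which is at most the expected logarithm of the condition number of $K$.

\begin{prop}\label{p:size}
\begin{enumerate}
\item[(a)] If $\tau>0$, then $\hat\rho^2\le\kappa/n$ for every design, where $\kappa=1+\sup_sC(s,s)/\tau^2$.
\item[(b)] Let $\Pi$ have a density on $[0,1]^d$ bounded away from zero and infinity. Consider Mat\'ern models with smoothness in $[\nu_0,\nu_1]\subset(0,\infty)$, range in a compact subset of $(0,\infty)$, any variance and any $\tau\ge0$. The supremum of $\hat\rho^2$ over these models is $O_\prob(n^{-d/(d+2\nu_1)}\log n)$.
\item[(c)] For every working model and every $\Pi$, $\sum_{k=2}^nr_k\le\Lambda_n$.
\item[(d)] Let $\Pi$ have a bounded density on $[0,1]^d$, and let $C$ be stationary with a spectral density bounded away from zero on some open set. Then $\Lambda_n=O(n^{1/d}\log n)$.
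\item[(e)] If $\calD=[0,1]$, $\tau=0$ and $C(s,t)=1/\cosh(s-t)$, then $\hat\rho>0.64$ for every design.
\end{enumerate}
\end{prop}

By (a) and (b), Theorem~\ref{t:exact} applies on Poisson designs to every bounded covariance with a nugget and to Mat\'ern interpolation. By (b) and Theorem~\ref{t:plugin}, the plug-in Mat\'ern method of \citet{mao} covers the realized map, for every field, with $\eta$ and $\gamma$ both tending to zero.

Part (c) is a Gaussian form of the pinning lemma \citep{montanari,rt}. If $N$ is uniform on $k$ consecutive integers not exceeding $n-2$, it gives
\[
\rho\le k^{-1}+(\Lambda_n/k)^{1/2}.
\]
Thus {\em any} covariance with $\Lambda_n=o(n)$ is covered by Theorem~\ref{t:exact} once a vanishing random fraction of the data is discarded. By (d), this includes every continuous spectral density in two or more dimensions, even that of the squared exponential. Part (e) shows that the line is a real exception.

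\section{Efficiency and a converse}\label{s:eff}

We say that the working model is {\em true} if the responses are the values of a measurable Gaussian process with the working mean and covariance, plus independent $\mathrm{Normal}(0,\tau^2)$ errors. Then $P$ is the law of one observation given the realized process. Let $z_\alpha$ be the upper $\alpha/2$ normal quantile, so that the Kriging interval is $\hat\mu(s)\pm z_\alpha\hat\sigma(s)$. The first result needs no randomness in the design.

\begin{thm}\label{t:eff}
Suppose that the working model is true. Fix any locations and any target $s$ for which the augmented covariance matrix is invertible. Write the endpoints of $\Gamma^\alpha(s)$ as $\hat\mu(s)\pm t_\pm\hat\sigma(s)$, and put $\bar c=n^{-1}\sum_i|c_i(s)|$. For a constant $c_\alpha$ depending only on $\alpha$,
\[
\prob(|t_\pm-z_\alpha|>x)\le c_\alpha(\hat\rho+\bar c)/x,\qquad 0<x\le z_\alpha/2.
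\]
With a nugget, $\hat\rho+\bar c\le2(\kappa/n)^{1/2}$.
\end{thm}

The root-$n$ agreement that \citet{bv} found for ridge regression therefore holds for every bounded covariance with a nugget, every design and every target. In general, small partial correlations are exactly what is required.

\begin{thm}\label{t:iff}
Fix a working model and $\Pi$. The following are equivalent.
\begin{enumerate}
\item[(i)] $r_n\to0$.
\item[(ii)] For each fixed $\gamma,\eta>0$, the probability that \eqref{e:band} holds for all $t$ tends to one, uniformly over all $P$ with location distribution $\Pi$.
\item[(iii)] When the working model is true, some estimator of $F$ satisfies \eqref{e:band} in place of $\widehat F$, for each fixed $\gamma,\eta>0$, with probability tending to one.
\item[(iv)] When the working model is true and the target is drawn from $\Pi$, $t_\pm\to z_\alpha$ in probability for every $\alpha$.
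\end{enumerate}
\end{thm}

So if the error distribution can be estimated by any means for the model's own Gaussian field, then cross-validation estimates it for every field. For the covariance in Proposition~\ref{p:size}(e), all four statements fail.

\section{Discussion}\label{s:disc}

We have shown that conformal Kriging gives a model-free guarantee for the map actually produced, and have identified the condition under which it costs nothing when the model is right. The proofs use only the updating formulas and linear algebra, so they apply equally to kernel ridge regression and kernel interpolation on arbitrary feature spaces.

The results have several limitations. The exponents in Theorems~\ref{t:exact} and~\ref{t:plugin} are poor; the proof gives $b=1/72$. These theorems establish uniform convergence and do not supply useful numerical margins at ordinary sample sizes. We do not know whether Theorem~\ref{t:exact} holds at every deterministic sample size, or with estimated parameters and no stretching. Nor do we claim that $r_n\to0$ is necessary for its coverage conclusion. Finally, the guarantee concerns the map as a whole and independently sampled locations. Validity at one prescribed location still requires assumptions on the field, such as the local exchangeability of \citet{mao}.

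\section*{Supplementary materials}

Constants in $\lesssim$ and $O(\cdot)$ are absolute, except in the proof of Proposition~\ref{p:size}. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality: the empirical distribution function of $m$ independent draws is uniformly within $\eta$ of the true one except with probability $2e^{-2m\eta^2}$ \citep{massart}.

\subsection*{Nearly uncorrelated sets}

Let $B$ and $V$ be disjoint index sets and let $0<a\le1$. Call $V$ {\em $a$-flat over $B$} if its variables can be rescaled so that their working covariance matrix, given $B$, has all eigenvalues in $[1,1+a]$. If some rescaling of this matrix or of its inverse is within $x\le1/3$ of the identity in operator norm, then $V$ is $3x$-flat, because $(1+x)/(1-x)\le1+3x$.

\begin{lem}\label{l:flat}
Let $V$ be $a$-flat over $B$, and let $A\subset V$.
\begin{enumerate}
\item[(a)] Every subset of $V\setminus A$ is $a$-flat over $B\cup A$.
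\item[(b)] The correlation matrix of $V$ given $B$ is within $a$ of the identity in operator norm.
\item[(c)] For $i\in V\setminus A$, $\ |e_{i|B\cup A}-e_{i|B}|\le3a|V|^{1/2}\max_{j\in A\cup i}|e_{j|B}|$.
\end{enumerate}
\end{lem}

\begin{proof}
Principal submatrices and Schur complements inherit the eigenvalue bounds, which gives (a). The diagonal entries lie in $[1,1+a]$, so the correlation matrix has eigenvalues in $[(1+a)^{-1},1+a]$, which gives (b).

For (c), let $M$ be the rescaled covariance of $A\cup i$ given $B$, and let $u_j=M_{jj}^{1/2}e_{j|B}$. Then $e_{i|B\cup A}=(M^{-1}u)_i/\{(M^{-1})_{ii}\}^{1/2}$. We have $|(M^{-1}u)_i-u_i|\le a\|u\|$, and both $M_{ii}$ and $1/(M^{-1})_{ii}$ lie in $[1,1+a]$. The difference in (c) is therefore at most $a\|u\|\{(1+a)^{1/2}+(1+a)^{-1/2}\}$. Finally, $\|u\|^2\le(1+a)\sum_{j\in A\cup i}e_{j|B}^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:plugin}}

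It suffices to prove the theorem with $5\eta$ in place of $\eta$. Let $m$ be the least even integer with $m\ge20L/\eta^2$. For large $c_0$, the condition $\gamma\le1$ makes $m^{3/2}\hat\rho$ as small as we please. Since $\hat\rho\ge n^{-1/2}$, we may assume $m\le n$. Draw a uniform $m$-subset $I$ of $D$, split it at random into halves $I'$ and $I''$, and put $B=D\setminus I$. Give every observation, including the target, an independent uniform mark with which to break ties.

\paragraph{Step 1: equivalent blocks.}
Fix $\theta$, and condition on $I$ and on the data in $B$. Put $B_0=B$. For $k=1,\dots,m$, let $i_k$ maximize $|e_{i|B_{k-1}}|$ over $i\in I\setminus B_{k-1}$, let $v_k$ be the maximum, and put $B_k=B_{k-1}\cup i_k$. Let $G_k$ be the set of marked targets with $|e_{0|B_{j-1}}|<v_j$ for all $j\le k$, ties being decided by the marks.

Given the first $k-1$ selected observations, the remaining $m-k+1$ are independent draws from $P$ conditioned on $G_{k-1}$. This follows by induction, since selecting a maximum reveals about the others only that they rank below it. Hence $P(G_k)/P(G_{k-1})$ is distributed as the largest of $m-k+1$ uniforms, independently of the past. It follows that $P(G_1),\dots,P(G_m)$ have the law of decreasing uniform order statistics. By DKW,
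\begin{equation}\label{e:blocks}
|P(G_k)-(m-k)/m|\le\eta,\qquad k=1,\dots,m,
\end{equation}
except with probability $2e^{-2m\eta^2}$.

Next put $h'(s)=\sum_{i\in I'}c_{0i|B}^2$. Given the data in $B\cup I'$, the values $h'(S_j)$, $j\in I''$, are independent and identically distributed. Thus
\begin{equation}\label{e:halves}
\Pi\Bigl\{s:h'(s)>\max_{j\in I''}h'(S_j)\Bigr\}\le\eta
\end{equation}
except with probability $(1-\eta)^{m/2}$. The same holds with the halves interchanged.

Let ${\cal G}$ be the event that these three statements hold for every $\theta$. Its complement has probability at most $4|\Theta|e^{-m\eta^2}\le\delta/2$. So, with probability at least $1-\delta$, the data are such that ${\cal G}$ has probability at least $1/2$ over the auxiliary randomness. Fix such data, and any $\theta$ with $\gamma\le1$.

\paragraph{Step 2: choosing $I$.}
Put $u=108m\hat\rho$. Call $s$ {\em crowded} if $|c_i(s)|>u$ for more than $\eta n$ indices $i$. Each of the following fails with probability at most $1/8$ over $I$.
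\begin{enumerate}
\item[(A)] The submatrix $R_{II}$ is within $4m\hat\rho$ of the identity in Frobenius norm.
\item[(B)] The empirical distribution function of $\{|e_i|:i\in I\}$ is uniformly within $\eta$ of $\widehat F$.
\item[(C)] The crowded $s$ with $\max_{i\in I}|c_i(s)|\le u$ have $\Pi$-measure at most $\eta$.
\end{enumerate}
For (A), the expected squared distance is at most $m^2\hat\rho^2$. For (B), use DKW, noting that sampling with and without replacement differ in total variation by at most $m^2/n\le m^2\hat\rho^2$. For (C), the expected measure is at most $(1-\eta)^m\le1/(\eta m)\le\eta/8$. We can therefore fix the auxiliary variables so that ${\cal G}$ and (A)--(C) all hold.

The precision matrix of $I$ given $B$ is $Q_{II}$, so (A) makes $I$ $a$-flat over $B$ with $a=12m\hat\rho$. By Lemma~\ref{l:flat}(b), the maximum in \eqref{e:halves} is at most $a^2$. Hence $\sum_{i\in I}c_{0i|B}^2\le2a^2$ for $s$ outside a set of measure $2\eta$; call these targets {\em good}. For a good target, the correlation matrix of $I\cup0$ given $B$ is within $3a$ of the identity, so $I\cup0$ is $u$-flat over $B$.

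\paragraph{Step 3: proof of (a).}
Put $\epsilon=3u(m+1)^{1/2}$ and $\lambda=(1+\epsilon)/(1-\epsilon)$, so that $\lambda\le1+\gamma$. Lemma~\ref{l:flat}(c), applied over $B_{k-1}$ and over $B_{j-1}$, gives
\[
(1-\epsilon)v_k\le|e_{i_k}|\le(1+\epsilon)v_j,\qquad j\le k.
\]
If a good target $z$ lies in $G_k$, the same lemma over $B_{k-1}$ gives $|e(z)|\le(1+\epsilon)v_k$. If it does not, then $|e_{0|B_{j-1}}|\ge v_j$ for some $j\le k$. Its residual is then the largest over $B_{j-1}$, so $|e(z)|\ge(1-\epsilon)v_j$. For good targets, therefore,
\begin{equation}\label{e:sandwich}
|e(z)|\le\lambda|e_{i_k}|\ \text{ on }G_k,\qquad |e(z)|\ge|e_{i_k}|/\lambda\ \text{ off }G_k.
\end{equation}

Fix $t\ge0$ and let $\ell=\#\{i\in I:|e_i|\le t\}$. If $\ell\ge1$, the first $k$ with $|e_{i_k}|\le t$ satisfies $k\le m-\ell+1$. Then \eqref{e:blocks}, \eqref{e:sandwich} and (B) give
\[
F(\lambda t)\ge(\ell-1)/m-3\eta\ge\widehat F(t)-5\eta.
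\]
If $\ell<m$, the last $k$ with $|e_{i_k}|>t$ satisfies $k\ge m-\ell$, and so
\[
F(t/\lambda)\le\ell/m+3\eta\le\widehat F(t)+4\eta.
\]
Both displays hold trivially in the excluded cases. This proves (a).

\paragraph{Step 4: proof of (b).}
For a good target, $|c_i(s)|\le u$ for all $i\in I$, by Lemma~\ref{l:flat}(a,b). By (C), the crowded locations thus have measure at most $3\eta$. If $s$ is not crowded, all but $\eta n$ of the intervals $E_i(s)$ have endpoints within a factor $\lambda$ of $\pm|e_i|$.

If $|e(z)|\le q_{\alpha+\eta}/\lambda$, then $e(z)$ lies in at least $\alpha n$ of these intervals, so $p(z)>\alpha$. If $|e(z)|>\lambda q_{\alpha-2\eta}$, it lies in at most $(\alpha-\eta)n\le\alpha n-1$ of them, so $p(z)\le\alpha$. This proves (b). The final assertion follows by applying (a) at $t=(1+\gamma)q_{\alpha+\eta}$. \qed

\subsection*{Proof of Theorem~\ref{t:exact}}

For a function $\chi$ from the subsets of a finite set $J$ to $\{0,1\}$, the {\em total influence} is $\sum_{j\in J}\prob\{\chi(A\setminus j)\ne\chi(A\cup j)\}$, where $A$ is a uniform random subset of $J$. We use two classical facts. A threshold function $1\{\sum_{j\in A}w_j\ge t\}$ has total influence at most $|J|^{1/2}$ \citep[Ch.~2]{odonnell}. If $H$ of the weights have absolute value at least $w>0$, then $\sum_{j\in A}w_j$ falls in any given interval of length $w$ with probability $O(H^{-1/2})$ \citep{erdos}. The division into heavy and light weights below is modelled on the critical index method of \citet{servedio}.

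In the next lemma, and in the deterministic part of the proof of Lemma~\ref{l:flip}, all conditioning includes a base set $B$, which we suppress.

\begin{lem}\label{l:cube}
Let $m$ exceed a suitable absolute constant and let $a=m^{-4}$. Suppose that $V=\{0,1\}\cup J$ is $a$-flat, that $|J|\le m$, and that $e_{i|A}\in[1/10,10]$ for all $A\subset J$ and $i\in V\setminus A$. Then $\chi(A)=1\{e_{1|A}\ge e_{0|A}\}$ has total influence $O(m^{2/3})$.
\end{lem}

\begin{proof}
Put $d(A)=e_{0|A}-e_{1|A}$ and $\Delta_j(A)=c_{0j|A}-c_{1j|A}$. Let $w_j=\Delta_j(\emptyset)e_{j|\emptyset}$ and $W=\max_j|w_j|$. All conditional correlations are at most $a$ in absolute value. Subtracting the updates \eqref{e:update} for $i=1$ from those for $i=0$, and using the mean value theorem, gives
\begin{align*}
\Delta_k(A\cup j)&=\{1+O(a)\}\Delta_k(A)+O(a)\Delta_j(A),\\
d(A\cup j)&=\{1+O(a)\}d(A)-\{e_{j|A}+O(a)\}\Delta_j(A).
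\end{align*}
Since $|\Delta_k(\emptyset)|\le10W$, the first line yields $\Delta_k(A)=\Delta_k(\emptyset)+O(amW)$. With Lemma~\ref{l:flat}(c), the second becomes $d(A\cup j)=d(A)-w_j+O(a|d(A)|+amW)$. Iterating,
\begin{equation}\label{e:linear}
d(A)=d(\emptyset)-\sum_{j\in A}w_j+O\bigl(am|d(\emptyset)|+am^2W\bigr).
\end{equation}
If $W=0$ or $|d(\emptyset)|>2mW$, then $\chi$ is constant. Otherwise the error in \eqref{e:linear} is at most $W/(16m)$. Call $j$ {\em heavy} if $|w_j|\ge W/(8m)$, and put $H=m^{2/3}$.

Suppose there are at least $H$ heavy indices. By Erd\H os's bound, $\chi$ agrees with a threshold function except on a fraction $O(H^{-1/2})$ of the sets $A$. Its total influence is then at most $m^{1/2}+O(mH^{-1/2})\le c_1H$, for an absolute constant $c_1\ge2$.

Suppose instead that there are fewer than $H$ heavy indices. They contribute at most $H$ to the total influence. Fix which of them belong to $A$. One of them has weight $\pm W$, so for at least half of these choices, $d(\emptyset)$ minus the heavy part of the sum has absolute value at least $W/2$. The light part and the error total at most $W/8+W/16$, so $\chi$ is then constant in the remaining indices. For each of the other choices, the remaining indices form a smaller system that satisfies the hypotheses of the lemma over an enlarged base. By induction on $|J|$, the total influence is at most $H+c_1H/2\le c_1H$.
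\end{proof}

We may assume that $\rho$ is below a small absolute constant. Shifting the sample size by $j$ changes the expectation of any $[0,1]$-valued quantity by at most $|j|\rho$. Also $\prob(N=k)\le\epsilon_N\le\rho$ for every $k$, so $\E\{1/(N+1)\}\lesssim\rho^{1/2}$.

For a set $A$ and $i\notin A$, write $T(i|A)=|e_{i|A}|/|e_{0|A}|$, read as $\infty$ whenever $e_{0|A}=0$, and $\chi(i|A)=1\{T(i|A)\ge1\}$.

\begin{lem}\label{l:flip}
Let $B$ be a sample of size $N$, and let $0,1,2$ label three further independent observations. Then
\[
\prob\bigl\{T(2|B)\in[1/4,4],\ \chi(1|B\cup2)\ne\chi(1|B)\bigr\}\lesssim\rho^{1/18}.
\]
\end{lem}

\begin{proof}
Let $m=\lfloor\rho^{-1/6}\rfloor$, and let $J$ consist of $m$ further observations, one of which is $2$. Each correlation within $V=\{0,1\}\cup J$, given $B$, has mean square at most $\rho^2$. By Markov's inequality for the Frobenius norm, $V$ is $m^{-4}$-flat over $B$ except with probability $O(m^{10}\rho^2)$. Fix data for which it is flat, and suppress $B$. We claim that, for a uniform $A\subset J$,
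\begin{equation}\label{e:count}
\E\,\#\bigl\{j\in J:T(j|A\setminus j)\in[1/4,4],\ \chi(1|A\cup j)\ne\chi(1|A\setminus j)\bigr\}\lesssim m^{2/3}.
\end{equation}

Reveal $A$ by a decision tree. At each node, let $x_i$ denote the residuals given the indices found so far to belong to $A$. If some unqueried $j\in J$ has $|x_j|>8|x_0|$, query the one with the largest $|x_j|$. Failing that, if some unqueried $j$ has $|x_j|<|x_0|/8$, query it. Otherwise stop.

A queried index is never counted in \eqref{e:count}. To see this, apply Lemma~\ref{l:flat}(c) at the node where $j$ is queried, with $\epsilon=3m^{-4}(m+2)^{1/2}$. In the first case, every completion $A$ has $|e_{j|A\setminus j}|\ge(1-\epsilon)|x_j|$ and $|e_{0|A\setminus j}|\le(1/8+\epsilon)|x_j|$, so the ratio exceeds $4$. In the second, $|e_{j|A\setminus j}|\le(1/8+8\epsilon)|x_0|$ and $|e_{0|A\setminus j}|\ge(1-8\epsilon)|x_0|$, so the ratio is below $1/4$.

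It remains to bound the total influence of $\chi(1|\cdot)$ within a leaf, where every unqueried $j$ has $|x_0|/8\le|x_j|\le8|x_0|$. If $x_0=0$, then $e_{0|A}=0$ throughout the leaf and $\chi$ is constant. If $x_0\ne0$ and $|x_1/x_0|\notin[1/2,2]$, it is constant by Lemma~\ref{l:flat}(c). Otherwise, divide the residuals by $|x_0|$ and change the signs of variables to make all residuals positive. These operations preserve flatness and $\chi$, and Lemma~\ref{l:flat}(c) shows that Lemma~\ref{l:cube} now applies. This proves \eqref{e:count}.

By symmetry in $J$, the event in the lemma, with $B\cup(A\setminus2)$ in place of $B$, has probability $O(m^{-1/3}+m^{10}\rho^2)$. That set is an independent sample whose size exceeds $N$ by an independent amount less than $m$. Returning to size $N$ costs at most $m\rho$.
\end{proof}

We now prove the theorem. The event $N\le1$ has probability at most $2\rho$ and will be ignored. Draw the target $Z_0$ from $P$, and let $*$ label another independent draw. By \eqref{e:compare}, $p(Z_0)-p^\star(Z_0)$ is within $1/(N+1)$ of
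\[
\frac1N\sum_{i\in D}\chi(i|D\setminus i)-\E\{\chi(*|D)\mid \text{data},Z_0\}.
\]
Let $\phi(t)=\min\{(t-1)_+,1\}$, and write $\chi=\phi(T)+g$, where $g=\chi\cdot\{1-\phi(T)\}$ vanishes unless $T\in[1,2]$. The last display splits accordingly as $X_\phi+X_g$.

\paragraph{The term $X_\phi$.}
The function $v\mapsto\phi(1/v)$ is Lipschitz and vanishes for $v\ge1$. So, by \eqref{e:update}, replacing $T(i|D\setminus i)$ by $|e_i|/|e(Z_0)|$ changes $\phi$ by $O(|c_i(S_0)|)$, and changes nothing if $e_i=0$. The mean square of $c_i(S_0)$ is $\E r_{N+1}\lesssim\rho$, so this replacement costs $O(\rho^{1/2})$ in mean. After it, $X_\phi$ is zero if $e(Z_0)=0$, and otherwise equals
\[
\int_1^2\bigl\{F(v|e(Z_0)|)-\widehat F(v|e(Z_0)|)\bigr\}\,dv .
\]
When \eqref{e:band} holds, a change of variable bounds this integral by $O(\eta+\gamma)$. Apply Theorem~\ref{t:plugin} given $N$, with $|\Theta|=1$ and $\eta=\delta=\rho^{1/36}$. Since $\E\hat\rho^2\lesssim\rho^{1/2}$, we have $\E\gamma\lesssim\rho^{1/6}\log^{3/2}(1/\rho)$. Therefore $\E|X_\phi|\lesssim\rho^{1/36}$.

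\paragraph{The term $X_g$.}
Expand $X_g^2$ and use the symmetry of the sample. The diagonal terms contribute $O(\rho^{1/2})$. The other terms involve base samples of sizes $N-2$, $N-1$ and $N$, and shifting these to $N$ costs $O(\rho)$. In the notation of Lemma~\ref{l:flip},
\[
\E X_g^2=\E\bigl\{g(1|B\cup2)g(2|B\cup1)-2g(1|B)g(2|B\cup1)+g(1|B)g(2|B)\bigr\}+O(\rho^{1/2}).
\]
Except with probability $3\rho$, the correlations among $0,1,2$ given $B$ are at most $\rho^{1/2}$ in absolute value. Conditioning on $1$ or $2$ then changes each residual by at most $2\rho^{1/2}\max_{i\le2}|e_{i|B}|$.

Because $g$ vanishes unless $T\in[1,2]$, it follows that all three products vanish unless $T(1|B)$ and $T(2|B)$ both lie in $[1/2,3]$. In that case the ratios, and hence the factors $1-\phi(T)$, change by $O(\rho^{1/2})$. By Lemma~\ref{l:flip}, the factors $\chi$ do not change at all, except on an event of probability $O(\rho^{1/18})$. The three products thus cancel up to these errors, and $\E X_g^2\lesssim\rho^{1/18}$.

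\paragraph{Conclusion.}
We have shown that $\xi=\int|p-p^\star|\,dP$ has mean $O(\rho^{1/36})$. Given the data, $P(p^\star\le t)\le t$ for $t\in[0,1]$, with equality if $F$ is continuous. Markov's inequality gives $P(|p-p^\star|>\xi^{1/2})\le\xi^{1/2}$. Hence $\cvg(\alpha)\ge1-\alpha-2\xi^{1/2}$ for all $\alpha$, with the matching upper bound if $F$ is continuous. Taking expectations proves the theorem with $b=1/72$. \qed

\subsection*{Proof of Proposition~\ref{p:size}}

\paragraph{Part (a).}
Since $\|Q\|\le\tau^{-2}$, we have $\sum_jQ_{ij}^2\le Q_{ii}/\tau^2$. Also $Q_{jj}\ge1/K_{jj}$. Thus $\sum_jR_{ij}^2\le\kappa$ for each $i$.

\paragraph{Part (b).}
Take the variance to be one. The spectral density is then comparable to $(1+|\omega|)^{-2\nu-d}$, uniformly over the family. Fix an integer $\ell\ge\nu_1+d/2$. Let $a\le h\le1$, and suppose that every ball of radius $h$ centered in the cube contains two locations. Let $J$ index the locations whose nearest neighbor is at distance at least $a$.

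For a vector $y$ supported on $J$, put $f(s)=\sum_iy_i\varphi\{(s-S_i)/a\}$, where $\varphi$ is smooth, is supported in the ball of radius $1/2$, and has $\varphi(0)=1$. Then $f$ interpolates $y$ at all locations, so $y^\top Qy$ is at most the squared reproducing kernel norm of $f$. The bumps have disjoint supports, so
\[
y^\top Qy\lesssim a^{-2\nu-d}\int|\hat f(\omega)|^2(1+a^2|\omega|^2)^\ell\,d\omega\lesssim a^{-2\nu}\|y\|^2.
\]
Together with $\|Q\|\le\tau^{-2}$, this gives $\|Q_{JJ}\|\lesssim(a^{2\nu}+\tau^2)^{-1}$.

For small $h$ there are weights $w_j$, $j\ne i$, with $\sum_j|w_j|=O(1)$ and supported within distance $O(h)$ of $S_i$, that reproduce at $S_i$ all polynomials of degree below $\ell$ \citep[Theorem~3.14]{wendland}. They satisfy $|1-\sum_jw_je^{\mathrm{i}\omega\cdot(S_j-S_i)}|\lesssim\min\{1,(h|\omega|)^\ell\}$. Integrating the square against the spectral density gives $1/Q_{ii}\lesssim h^{2\nu}+\tau^2$. Hence $\|R_{JJ}\|\lesssim(h/a)^{2\nu_1}$, and
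\[
\hat\rho^2\le2(n-|J|)/n+\|R_{JJ}\|/n\lesssim(n-|J|)/n+(h/a)^{2\nu_1}/n.
\]
With probability tending to one we may take $h^d\asymp(\log n)/n$, and $\E(n-|J|)/n\lesssim na^d$. Choose $na^d=n^{-d/(d+2\nu_1)}\log n$.

\paragraph{Part (c).}
Conditioning on observations $2,\dots,n$ in turn gives
\[
\log(K_{11}Q_{11})=-\sum_{k=2}^n\log\bigl(1-c_{1k|\{2,\dots,k-1\}}^2\bigr)\ge\sum_{k=2}^nc_{1k|\{2,\dots,k-1\}}^2.
\]
The $k$th term on the right has mean $r_k$.

\paragraph{Part (d).}
Fix $n-1$ locations, and let $\hat\sigma^2(s)$ be the Kriging variance given them. Since $\log\{K_{11}/\hat\sigma^2(s)\}\ge0$ and $\Pi$ has a bounded density, it suffices to show that $\int_{[0,1]^d}\log\hat\sigma^2(s)\,ds\gtrsim-k\log k$, where $k=\lceil n^{1/d}\rceil$.

Let the spectral density be bounded below on a cube $\omega_0+[0,\beta]^d$ with $\beta\le1$. Let $\zeta$ be constant on each of its $k^d$ equal subcubes and zero elsewhere, and put $f(s)=\int e^{\mathrm{i}\omega\cdot s}\zeta(\omega)\,d\omega$. As $k^d>n-1$, we can choose $\zeta$ with $\max|\zeta|=1$ so that $f$ vanishes at the given locations. The Cauchy--Schwarz inequality, applied to the spectral form of the Kriging error, then gives $\hat\sigma^2(s)\gtrsim|f(s)|^2$. Moreover,
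\[
|f(s)|\ge\{\beta/(2k)\}^d\,\bigl|\pi(e^{\mathrm{i}\beta s_1/k},\dots,e^{\mathrm{i}\beta s_d/k})\bigr|,
\]
where the polynomial $\pi$ has degree below $k$ in each variable and largest coefficient of modulus one.

For every complex $w$,
\[
\int_0^1\log|e^{\mathrm{i}\beta t/k}-w|\,dt\ge\log\max(1,|w|)-O(\log k).
\]
This is immediate if $|w|\ge2$. Otherwise $|e^{\mathrm{i}\beta t/k}-w|\gtrsim|t-t_0|/k$, where $t_0$ minimizes the left side. By Jensen's formula, $\log\max(1,|w|)$ is the corresponding average over the unit circle. Factoring $\pi$ in one variable at a time, we see that the average of $\log|\pi|$ over the product of arcs is at least its average over the unit torus minus $O(k\log k)$. The torus average is at least $-dk\log2$, since no coefficient exceeds $2^{dk}$ times its exponential \citep{mahler}.

\paragraph{Part (e).}
The addition formula for $\cosh$ gives
\[
C(s,t)-C(s,x)C(t,x)=C(s,t)\tanh(s-x)\tanh(t-x).
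\]
Conditioning on a location therefore changes correlations only in sign, and $|R_{ij}|=C(S_i,S_j)\ge1/\cosh1$. \qed

\subsection*{Proof of Theorem~\ref{t:eff}}

Under the model, $e_1,\dots,e_n$ are standard normal with correlation matrix $R$. For fixed $t\ne0$, the indicator $1\{|e_i|\ge|t|\}$ is even in $e_i$. By its Hermite expansion, two such indicators have covariance at most $R_{ij}^2/4$. Their average therefore has mean $\bar G(|t|)=2\{1-\Phi(|t|)\}$ and variance at most $\hat\rho^2/4$.

If $|c_i(s)|\le1/2$, this indicator differs from $1\{t\in E_i(s)\}$ only when $\log|e_i|$ is within $2|c_i(s)|$ of $\log|t|$. Since $\log|e_i|$ has a bounded density, the two indicators differ with probability $O(|c_i(s)|)$, a bound that is trivial when $|c_i(s)|>1/2$. By \eqref{e:compare},
\[
\E\bigl|p\bigl(s,\hat\mu(s)+t\hat\sigma(s)\bigr)-\bar G(|t|)\bigr|\lesssim\hat\rho+\bar c.
\]
The plausibility is monotone on each side of $t=0$, so Markov's inequality at the four points with $|t|=z_\alpha\pm x$ gives the stated bound. The last claim follows from the row bound in the proof of Proposition~\ref{p:size}(a), applied to the observed and the augmented designs. \qed

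\subsection*{Proof of Theorem~\ref{t:iff}}

If (i) holds, then $\hat\rho\to0$ in probability and $\E\bar c\le r_{n+1}^{1/2}\to0$. Theorems~\ref{t:plugin} and~\ref{t:eff} give (ii) and (iv). Conditioning on the Gaussian process shows that (ii) implies (iii).

For the converses, let $\psi(t)=e^{-t^2/2}$. If $X$ and $X'$ are jointly standard normal with correlation $c$, then
\begin{equation}\label{e:cov}
\mathrm{Cov}\{\psi(X),\psi(X')\}=(4-c^2)^{-1/2}-1/2\ge c^2/16.
\end{equation}

Assume (iii). On $(0,\infty)$ the function $\psi$ is monotone, and Lipschitz in $\log t$. Hence $\Psi=\int\psi\,dF$ has a consistent estimator with values in $[0,1]$, and $\E\,\mathrm{Var}(\Psi\mid\text{data})\to0$. Now $\Psi^2$ is the mean of $\psi(e(Z))\psi(e(Z'))$ over two further independent draws from $P$. Given the data and the two new locations, these residuals are jointly standard normal, and their correlation has mean square $r_{n+2}$. By \eqref{e:cov}, $\E\,\mathrm{Var}(\Psi\mid\text{data})\ge r_{n+2}/16$, which gives (i).

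Assume (iv). Applying it on a fine grid of levels shows that $p(Z_0)-\bar G(\delta_0)\to0$ in probability. For $i=0,\dots,n$, put $p_i=(n+1)^{-1}\#\{j:\delta_j\ge\delta_i\}$. By exchangeability, $(n+1)^{-1}\sum_i|p_i-\bar G(\delta_i)|\to0$ in mean. There are almost surely no ties, so the $p_i$ are a permutation of $1/(n+1),\dots,1$. The empirical law of the $\bar G(\delta_i)$ therefore tends to the uniform, and $(n+1)^{-1}\sum_i\psi(\delta_i)$ tends to a constant in mean square. By \eqref{e:cov}, its variance is at least $r_{n+1}/16$, which gives (i). \qed

\end{document}
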